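# Removing Depth from GCN Generalization Bounds on a Fixed Graph: One Nonexpansive ReLU Channel versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering the frequency responses of a graph convolutional network (GCN) bounds its generalization error by about $\sqrt{Ln/N}$, for $L$ layers, $n$ nodes and $N$ samples. We ask whether the factor $L$ can be removed. We study bias-free ReLU networks with a fixed symmetric shift, filters of operator norm at most one, and mean pooling, in the worst case over bounded data.

With one channel, the rate $\sqrt{Ln/N}$ is exact up to absolute constants on an explicit graph, for every $L\le e^{n/40}$ and $N\ge Ln$. Yet on every fixed graph the dependence on depth eventually stops. Each one-channel network is uniformly $\varepsilon$-close to one of depth $O(1/\varepsilon)$, and the error is $O(N^{-1/2})$ over all depths at once. The constants depend on the graph, and the one in the error bound must sometimes be exponential in $n$.

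With two channels, no depth-free $O(N^{-1/2})$ bound holds for the Laplacian of any connected graph of diameter at least seven. On the path, the rate at unlimited depth is $N^{-\Theta(1/n)}$.

## 1 Introduction

A graph filter acts only through its values on the spectrum of the graph. The paper *A Spectral Characterization of Generalization in GCN: Escaping the Curse of Dimensionality*, cited below as [SCG], turns this observation into generalization bounds that ignore the number of filter taps. For one channel and bounded responses, its Corollary 2 gives the rate $\sqrt{Ln/N}$ up to a logarithm.

The remaining measure of model size in that bound is the depth, and it is unclear whether it belongs there. Filters of one shift commute, so without activations any number of layers collapses to a single filter. When the filters are nonexpansive, the activation can only remove energy from the signal. This suggests that depth adds little capacity. We show that the answer depends on how large the depth is and on whether there is a second channel.

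**Paper contributions.** For nonexpansive, bias-free ReLU networks with a fixed symmetric shift, we prove the following worst-case results.

**(i).** With one channel, the error is $O(\sqrt{Ln/N})$ with no logarithm. An explicit unweighted graph attains this rate for all $L\le e^{n/40}$ and $N\ge Ln$. Paths, cycles and square tori of odd prime side attain it up to a factor $\ln(nL)$, for $L\le e^{cn}$ and large $n$.

**(ii).** With one channel, on every graph, a network of any depth can be compressed to depth $C_S/\varepsilon$ with uniform error $\varepsilon$. Here $C_S$ depends only on the shift $S$. The generalization error is at most $C_S/\sqrt N$ over all depths.

**(iii).** With two channels and the Laplacian of a connected graph of diameter $D\ge3$, the error over all depths is at least $c_SN^{-2/(D-2)}$.

§2 sets up the problem and reviews earlier work. §3 states the results and §4 concludes. All proofs are in the appendix.

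**Notation.** On $\mathbb R^n$ we use $\langle x,y\rangle=\frac1n\sum_ux(u)y(u)$ and the associated norm $\|\cdot\|$. The all-ones vector is $\mathbf 1$, and $\mathrm{mean}(x)=\langle\mathbf 1,x\rangle$. The indicator of a set $U$ is $1_U$, and $e_u=1_{\{u\}}$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$ entrywise, and $[m]=\{1,\dots,m\}$. The constants $c,C>0$ are absolute unless they carry a subscript.

## 2 Problem Formulation

Let $S=\sum_\lambda\lambda E_\lambda$ be a real symmetric $n\times n$ shift, where $E_\lambda$ projects onto the eigenspace of $\lambda$. "Laplacian" always means the degree matrix minus the adjacency matrix.

**Graph convolutional networks.** Layer $l$ maps $C_{l-1}$ channels to $C_l$ channels, with $C_0=C_L=1$. It has a frequency response $H_l(\lambda)\in\mathbb R^{C_l\times C_{l-1}}$. On input $x_0=x$, the network computes

$$x_l=(W_lx_{l-1})_+,\qquad W_l=\sum_\lambda H_l(\lambda)\otimes E_\lambda,\qquad f(x)=\mathrm{mean}(x_L).\tag{1}$$

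By interpolation, every response is realized by polynomial filters with at most $n$ taps. For one channel we write $W_l=h_l(S)$.

**Statistical learning problem.** The generalization error $\mathrm{GE}(f)$ is the absolute difference between the population risk of $f$ and its empirical risk on $N$ independent samples. We study it through

$$\mathfrak R_N(\mathcal F)=\sup_\mu\ \mathbb E\sup_{f\in\mathcal F}\frac1N\sum_{i\in[N]}\xi_if(x_i),$$

where the $x_i$ are drawn independently from a distribution $\mu$ on the unit ball and the $\xi_i$ are independent fair signs. This quantity governs GE in both directions.

- For a loss with values in $[0,2]$ that is 1-Lipschitz in the prediction, $\sup_f\mathrm{GE}(f)\le2\mathfrak R_N+\sqrt{2\ln(2/\delta)/N}$ with probability at least $1-\delta$. This is the standard symmetrization and contraction bound (Bartlett & Mendelson, 2002).
- Take the loss $1-y\hat y$, with labels that are independent fair signs. Every predictor has population risk one, so every empirical risk minimizer has $\mathrm{GE}=\sup_f\frac1N\sum_iy_if(x_i)$. Its worst-case expected error is exactly $\mathfrak R_N$.

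The second problem has bounded data, independent noise and a convex smooth loss. Our lower bounds therefore hold for empirical risk minimizers under Assumptions 1 and 2 of [SCG].

**Existing approaches to depth.**

- *Covering numbers.* The bounds of Bartlett et al. (2017), Long & Sedghi (2020), [SCG] and Shamir (2026) accumulate a contribution from every layer.
- *Depth-independent bounds.* Golowich et al. (2018) remove depth when a product of Frobenius or Schatten norms is controlled. A filter with responses $\pm1$ has Frobenius norm $\sqrt n$, so in our setting that product can be $n^{L/2}$.
- *Bounds specific to graphs.* Lv (2021) proves upper and lower Rademacher bounds for one hidden layer. Martirosyan et al. (2026) treat deep spectral networks in the transductive setting, through products of coefficient norms. Oversmoothing (Oono & Suzuki, 2020) makes deep networks trivial when the layers contract strictly, whereas our filters may be isometries.
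- *Products of projections.* Activations can be viewed as proximal maps (Combettes & Pesquet, 2020). In finite dimension, each trajectory of repeated projections onto finitely many subspaces has finite length (Vladimirov et al., 2000; Güntürk & Thao, 2023). Bauschke & Tung (2026) extend this to polyhedral cones.

**Limitations of prior approaches.** We know of no earlier lower bound of order $\sqrt{Ln/N}$ for the one-channel model (1) with nonexpansive filters, and of no depth-free $N^{-1/2}$ upper bound for it. Finite length of each trajectory does not suffice for the latter, because different inputs may be moved by different layers.

## 3 Main Results

### 3.1 Standing Assumptions

**Assumption 1.** *Inputs satisfy $\|x\|\le1$.*

By homogeneity, this is the same as taking inputs in the Euclidean unit ball and pooling with the 1-Lipschitz map $x\mapsto n^{-1/2}\sum_ux(u)$.

**Assumption 2.** *Every $H_l(\lambda)$ has operator norm at most one.*

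For one channel this says $|h_l(\lambda)|\le1$. It is how we read the boundedness condition in Corollary 2 of [SCG], whose Lemma 6 identifies the norm of a response with the operator norm of the filter.

Let $\mathcal F^1_L(S)$ and $\mathcal F^2_L(S)$ be the classes (1) of depth $L$ that satisfy Assumption 2, with at most one and at most two channels per layer. Appending identity layers shows that the classes increase with $L$. Their unions over $L$ are $\mathcal F^1_\infty(S)$ and $\mathcal F^2_\infty(S)$. All these functions are 1-Lipschitz and map the unit ball into $[0,1]$.

**Definition 1.** *A class $\mathcal F$ shatters $x_1,\dots,x_m$ with gap $\gamma$ if there are thresholds $r_i$ with the following property. For every $B\subseteq[m]$, some $f\in\mathcal F$ has $f(x_i)\ge r_i+\gamma$ for $i\in B$ and $f(x_i)\le r_i$ for $i\notin B$.*

### 3.2 The Spectral Bound Is Sharp up to Exponential Depth

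**Theorem 1.** *(a) For every symmetric $S$ and all $L,N$,*

$$\mathfrak R_N(\mathcal F^1_L(S))\le23\sqrt{Ln/N}.$$

*(b) For every $n\ge16$ there is an explicit connected simple graph $G_n$ on $n$ nodes whose Laplacian $S$ has the following property. For every $L\le e^{n/40}$, the class $\mathcal F^1_L(S)$ shatters at least $Ln/40$ signals in the unit ball with gap $1/5000$. Consequently, for all $N$,*

$$\mathfrak R_N(\mathcal F^1_L(S))\ge c\min\{1,\sqrt{Ln/N}\}.$$

**Remarks.** The lower bound uses only the responses $\pm1$. Such a network is described by at most $Ln$ bits, and it stores a constant fraction of that many labels at a constant gap. The range of depths is optimal up to the constant in the exponent. Indeed, the upper bound in (2) below rules out the inequality in (b) when $L=N\ge e^{Cn}$.

**Proof outline.** Each signal is the sum of a positive background, an address and a selector. The address is a codeword spread over many frequencies, as in spread-spectrum communication. Layer $l$ is a matched filter for the $l$th codeword, and it lowers the background only for signals with that address. Signs at the selector frequencies then decide which of these signals become negative somewhere. The ReLU raises their mean, and no later layer lowers it.

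The same mechanism works on familiar graphs, at the cost of a logarithm.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds. Let $S$ be the Laplacian of a connected graph on $n\ge2$ nodes with $(E_\lambda)_{uu}\le K^2/n$ for all $\lambda,u$. If $K^4\ln(nL)\le c_0n$, then for all $N$,*

$$\mathfrak R_N(\mathcal F^1_L(S))\ge\frac{c}{K^6\ln(nL)}\min\{1,\sqrt{Ln/N}\}.$$

*One may take $K^2=2$ for paths and cycles, and $K^2=8$ for the $p\times p$ torus with $p$ an odd prime.*

### 3.3 Escaping Depth with One Channel

Although capacity can grow linearly through exponentially many layers, the growth stops on every graph.

**Theorem 3.** *For every symmetric $S$ there is a finite constant $C_S$ with the following properties.*

*(a) Let $0<\varepsilon\le1$. For every one-channel network satisfying Assumption 2, of any depth, there is another such network of depth at most $C_S/\varepsilon$ whose last-layer signal is within $\varepsilon$ of the original one for every $\|x\|\le1$.*

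*(b) For all $N$, $\ \mathfrak R_N(\mathcal F^1_\infty(S))\le C_S/\sqrt N$.*

Taking $L=\lfloor e^{n/40}\rfloor$ and $N=Ln$ in Theorem 1(b) shows what removing depth must cost.

**Corollary 1.** *On $G_n$, every constant for which Theorem 3(b) holds is at least $ce^{n/80}$.*

**Remarks.** The class $\mathcal F^1_\infty$ has unboundedly many real parameters and no strict contraction, yet it generalizes at the parametric rate. The compressed network does not depend on the data.

**Proof outline.** A scalar response is a sign pattern times a damping factor in $[0,1]$. The sign patterns form a finite group. After absorbing them into a change of coordinates, the network becomes a product of relaxed projections onto finitely many half-spaces and hyperplanes. Let $z_k$ be the state after $k$ of these steps. Known length bounds control $\sup_{z_0}\sum_k\|z_k-z_{k-1}\|$. Our key step, Lemma 6, controls the larger quantity

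$$\sum_k\ \sup_{\|z_0\|\le1}\|z_k-z_{k-1}\|.$$

The network therefore splits into $O(1/\varepsilon)$ blocks in which, apart from the last layer, every input moves little. We replace each block by a bounded number of layers and show that the errors do not accumulate.

### 3.4 A Second Channel Restores the Curse of Dimensionality

With two channels, the finite group of signs is replaced by a continuum of rotations.

**Theorem 4.** *Let $S$ be the Laplacian of a connected graph. Let $u$ be a node such that $E_\lambda e_u\ne0$ for exactly $q+3$ eigenvalues $\lambda$, with $q\ge1$. There is $c_S>0$ such that, for all $L\ge2$ and all $N$,*

$$\mathfrak R_N(\mathcal F^2_L(S))\ge c_SL^{-2/q}\min\{1,\sqrt{L/N}\}.$$

*Moreover,*

$$c_SN^{-2/q}\le\mathfrak R_N(\mathcal F^2_\infty(S))\le4N^{-1/(n+2)}.\tag{2}$$

*The upper bound holds for every symmetric $S$ and any number of channels.*

**Remarks.** Suppose some node is at distance $D$ from $u$. For $j\le D$, the vector $S^je_u$ is nonzero at distance $j$ from $u$ and vanishes farther away. These $D+1$ vectors are independent, so $q\ge D-2$. Hence Theorem 3(b) fails for two channels whenever the diameter is at least seven. For an endpoint of the path, $q=n-3$, and both exponents in (2) have order $1/n$. In that sense the rate is as slow as for arbitrary Lipschitz functions of $n$ variables.

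**Comparison with state-of-the-art bounds.** Table 1 summarizes the results. Theorem 1(a) is a modest refinement of [SCG], obtained with the error accounting of Shamir (2026). The main contributions are the lower bounds and Theorem 3.

Table 1: Worst-case generalization error under Assumptions 1 and 2.

| Channels | Setting | Work | Error |
|---|---|---|---|
| 1 | any $S$, depth $L$ | [SCG] | $\tilde O(\sqrt{Ln/N})$ |
| 1 | $G_n$, $L\le e^{n/40}$, $N\ge Ln$ | Theorem 1 | $\Theta(\sqrt{Ln/N})$ |
| 1 | any $S$, unlimited depth | Theorem 3 | at most $C_SN^{-1/2}$ |
| 2 | path, $n\ge4$, unlimited depth | Theorem 4 | between $c_SN^{-2/(n-3)}$ and $4N^{-1/(n+2)}$ |

**Limitations.** (i) Our constant $C_S$ depends on the eigenvectors and is far larger than the lower bound in Corollary 1. We do not determine its true order.

(ii) Theorem 3 uses the ReLU, the absence of biases and the symmetry of $S$.

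(iii) The lower bounds use worst-case distributions and filters of high order. They do not address the Lipschitz or low-pass classes of [SCG], nor the smaller class with $\sum_\lambda h_l(\lambda)^2\le1$.

## 4 Conclusions

For nonexpansive one-channel ReLU GCNs, the spectral rate $\sqrt{Ln/N}$ cannot be improved over all graphs until the depth is exponential in $n$. On each fixed graph, depth can nevertheless be removed from the bound without losing the rate $N^{-1/2}$. A second channel makes this impossible for connected graph Laplacians of diameter at least seven. Layerwise covering numbers do not detect the distinction, since the second channel changes the entropy of a layer only by a constant factor. The size of $C_S$ and the exact exponent in (2) remain open.

# A Appendix

## A.1 Three Basic Lemmas

**Lemma 1.** *If $\mathcal F$ shatters $m$ points of the unit ball with gap $\gamma$, then $\mathfrak R_N(\mathcal F)\ge\frac\gamma4\min\{1,\sqrt{m/N}\}$.*

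*Proof.* Let $\mu$ be uniform on the points, and let $T_i$ be the sum of the signs attached to draws of $x_i$. Choosing $B=\{i:T_i>0\}$ gives

$$\sum_iT_if(x_i)\ge\sum_iT_ir_i+\gamma\sum_i(T_i)_+.$$

Put $a=N/m$. Each $T_i$ is symmetric, with $\mathbb ET_i^2=a$ and $\mathbb ET_i^4\le a+3a^2$. Hölder's inequality gives $\mathbb E|T_i|\ge a/\sqrt{1+3a}$. Hence $\mathfrak R_N\ge\gamma/(2\sqrt{1+3a})$. ∎

**Lemma 2 (Marking).** *Let $S$ be a Laplacian. Let $F_1,\dots,F_m$ be filters from one channel to $p\in\{1,2\}$ channels. Suppose their responses $F_l(\lambda)$ are Euclidean unit vectors in $\mathbb R^p$, with a common value $F_l(0)=v$. Put $r(x)=v_1\,\mathrm{mean}(x)$. Then there is a network $f$, in $\mathcal F^1_m$ if $p=1$ and in $\mathcal F^2_{m+1}$ if $p=2$, such that:*

1. *If $F_lx\ge0$ entrywise for all $l$, then $f(x)=r(x)$.*
2. *If $F_kx\ge0$ for all $k<l$, and $y$ is the first channel of $F_lx$, then $f(x)\ge r(x)+\mathrm{mean}(y_-)$.*

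*Proof.* Take $W_1=F_1$. For $2\le l\le m$, let $H_l(\lambda)$ be an orthogonal matrix sending $F_{l-1}(\lambda)$ to $F_l(\lambda)$, with $H_l(0)=I$. If $p=2$, append a layer with constant response $(1,0)$.

As long as no ReLU has changed anything, the preactivation at layer $l$ is $F_lx$. Its first channel has mean $r(x)$, because $S\mathbf 1=0$. The ReLU at that layer raises this mean by $\mathrm{mean}(y_-)$. Later filters preserve the mean of the first channel, and later ReLUs cannot decrease it. ∎

The next lemma uses Maurey's random rounding. Paying for the rounding variance with the loss of signal energy is the accounting used by Shamir (2026).

**Lemma 3.** *For $0<\varepsilon\le1$ and any sample in the unit ball, $\mathcal F^1_L(S)$ has an empirical $L^2$ cover of radius $\varepsilon$ and log-cardinality at most $Ln\ln(5/\varepsilon^2)$.*

*Proof.* Let $\eta=1/\lceil\varepsilon^{-2}\rceil$. Round each value $h=h_l(\lambda)$, independently and without bias, to an adjacent point $\hat h$ of $\eta\mathbb Z\cap[-1,1]$. This grid contains $0$ and $\pm1$, and has at most $5/\varepsilon^2$ points. We have

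$$\operatorname{Var}\hat h\le\eta(1-|h|)=\eta\,\mathbb E(1-|\hat h|)\le\eta\,\mathbb E(1-\hat h^2).$$

Thus, for fixed vectors $x$ and $\hat x$,

$$\mathbb E\|\hat W_l\hat x-W_lx\|^2=\|W_l(\hat x-x)\|^2+\mathbb E\|(\hat W_l-W_l)\hat x\|^2\le\|\hat x-x\|^2+\eta\big(\|\hat x\|^2-\mathbb E\|\hat W_l\hat x\|^2\big).$$

The ReLU increases neither norms nor distances. So along the original and rounded networks, $\mathbb E[\|\hat x_l-x_l\|^2+\eta\|\hat x_l\|^2]$ is nonincreasing in $l$. Its initial value is at most $\eta\le\varepsilon^2$. Averaging over the sample shows that some rounded network is within $\varepsilon$ of the original. ∎

## A.2 Proof of Theorem 1

**Part (a).** Dudley's entropy integral, Lemma 3 and Jensen's inequality give

$$\mathfrak R_N\le12\sqrt{Ln/N}\int_0^1\sqrt{\ln(5/\varepsilon^2)}\,d\varepsilon\le12\sqrt{2+\ln5}\,\sqrt{Ln/N}\le23\sqrt{Ln/N}.$$

**Part (b).** We proceed in four steps.

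**(I) The graph.** Let $d=\lfloor n/4\rfloor$, so that $d\ge4$ and $d\ge n/5$. Place a cycle on the nodes $1,\dots,2d$. For $i\in[d]$, call $p_i=n-2(d-i)>2d$ a hub, and join it to every node of smaller index. There are no other edges. The graph is connected because $p_d=n$.

We use the standard eigenvectors of a join (Merris, 1998). Let $U$ be $[2d]$ or $[p_i]$. Each later hub is adjacent to all of $U$, and no other node outside $U$ has a neighbor in $U$. So a zero-sum Laplacian eigenvector of the graph induced on $U$, extended by zero, is an eigenvector of $S$. Its eigenvalue increases by the number of later hubs. This gives two families:

- For $j\in[d]$, the vector $\phi_j(u)=\cos(\pi ju/d)\,1_{[2d]}(u)$ has eigenvalue $d+2-2\cos(\pi j/d)$.
- For $i\in[d]$, the vector $w_i=\frac1d\big(1_{[p_i-1]}-(p_i-1)e_{p_i}\big)$ has eigenvalue $p_i+d-i=n-d+i$.

These $2d$ eigenvalues are nonzero and distinct, since $n-d+1>d+4$.

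**(II) Addresses.** For $\sigma\in\{\pm1\}^d$, put $a_\sigma=\sum_i\sigma_iw_i$. On the cycle, $a_\sigma$ is constant and equals $\frac1d\sum_i\sigma_i$. At every node, $|a_\sigma|\le1+n/d\le6$.

Choose $\sigma^1,\dots,\sigma^L$ so that $\rho_{kl}=\frac1d\sum_i\sigma^k_i\sigma^l_i\le\frac12$ for $k\ne l$. A greedy choice works. By Hoeffding's inequality each chosen word excludes at most a fraction $e^{-d/8}$ of the cube, and $L\le e^{d/8}$.

**(III) Selectors.** Let $\mathcal J$ be the set of positive odd integers $j<d/2$. Then $|\mathcal J|\ge d/4-1/2\ge n/40$. The pairs $\{j,2j\}$ with $j\in\mathcal J$ are disjoint subsets of $[d-1]$. Put $\psi_j=\phi_j+\phi_{2j}$. Since $\cos\theta+\cos2\theta\in[-9/8,2]$, we have $-9/8\le\psi_j\le2$.

As $u$ runs over the $d$ even nodes of the cycle, the angle $\pi ju/d$ is uniformly distributed on a finite subgroup of the circle. At least a fraction $1/24$ of any such subgroup lies within $\pi/12$ of zero. So $\psi_j\ge7/4$ on at least $d/24$ even nodes.

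**(IV) Shattering.** For $(l,j)\in[L]\times\mathcal J$, define

$$x_{l,j}=6\cdot\mathbf 1-\tfrac{71}{16}\phi_d-a_{\sigma^l}+\tfrac12\psi_j.$$

All entries have absolute value at most 13. Given $B\subseteq[L]\times\mathcal J$, define $F_k$ by the following responses:

- $\sigma^k_i$ at the eigenvalue of $w_i$;
- $-1$ at the eigenvalues of $\phi_j$ and $\phi_{2j}$ whenever $(k,j)\in B$;
- $+1$ at every other eigenvalue.

With $\sigma^k\sigma^l$ denoting the entrywise product,

$$F_kx_{l,j}=6\cdot\mathbf 1-\tfrac{71}{16}\phi_d-a_{\sigma^k\sigma^l}\pm\tfrac12\psi_j,$$

where the sign is minus exactly when $(k,j)\in B$. This vector is nonnegative off the cycle. Since $\phi_d(u)=(-1)^u$ on the cycle, it is also nonnegative at odd cycle nodes. At even cycle nodes it equals $\frac{25}{16}-\rho_{kl}\pm\frac12\psi_j$. There are three cases.

- If $k\ne l$, it is at least $\frac{25}{16}-\frac12-1>0$.
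- If $k=l$ and $(l,j)\notin B$, it equals $\frac9{16}+\frac12\psi_j\ge0$.
- If $k=l$ and $(l,j)\in B$, it is at most $-\frac5{16}$ on at least $d/24$ nodes. The mean of its negative part is then at least $\frac5{16}\cdot\frac d{24n}\ge\frac1{384}$.

By Lemma 2, the signals $x_{l,j}/13$ are shattered with gap $1/4992$, with their means as thresholds. Lemma 1 completes the proof. ∎

## A.3 Proof of Theorem 2

By Cauchy–Schwarz, $|(E_\lambda y)(u)|\le K\|E_\lambda y\|$ for all $y$. For independent fair signs $r_\lambda$, Hoeffding's inequality therefore gives

$$\mathbb P\Big(\Big|\sum_\lambda r_\lambda(E_\lambda y)(u)\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2K^2\|y\|^2}\Big).\tag{3}$$

The sum may run over any set of eigenvalues. Taking traces shows that every multiplicity is at most $K^2$. So $K\ge1$, and there are at least $n/(2K^2)$ distinct nonzero eigenvalues.

Set $\beta=\frac1n\lfloor c_0n/(K^4\ln(nL))\rfloor$. Then $\beta\ge c_0/(2K^4\ln(nL))$, and $\beta\le1/(16K^2)$ if $c_0$ is small.

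For each $\lambda\ne0$ choose a unit eigenvector $\chi_\lambda$. It satisfies $|\chi_\lambda|\le K$, so $|\chi_\lambda|\ge1/2$ on at least $3n/(4K^2)$ nodes. After changing its sign if necessary, we can choose a set $U_\lambda$ of $\beta n$ nodes on which $\chi_\lambda\ge1/2$.

Let $R=\sum_{\lambda\ne0}r_\lambda E_\lambda$. Independently of $R$, let $D_1,\dots,D_L$ be filters whose responses are independent fair signs. Put

$$a_\lambda=1_{U_\lambda}-\beta\mathbf 1+R1_{U_\lambda}.$$

This is twice the projection of $1_{U_\lambda}$ onto the eigenspaces where $R=+1$, so $\|a_\lambda\|^2\le4\beta$. Consider the entrywise conditions

$$|R1_{U_\lambda}|\le\frac1{16K},\qquad|D_kD_la_\lambda|\le\frac1{16K}\qquad(\lambda\ne0,\ k\ne l).\tag{4}$$

Apply (3), conditioning on $R$ for the second family. By a union bound, (4) fails with probability at most $2n^2L^2(nL)^{-1/(2048c_0)}$, which is below $1/2$ for small $c_0$. With probability at least $1/2$, the set $\mathcal J=\{\lambda\ne0:r_\lambda=-1\}$ has at least $n/(4K^2)$ elements. Fix a realization with both properties.

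For $(l,\lambda)\in[L]\times\mathcal J$, let

$$x_{l,\lambda}=\mathbf 1-D_la_\lambda+\frac{\chi_\lambda}{2K},$$

which has norm at most 2. Given $B\subseteq[L]\times\mathcal J$, let $F_k$ have response $1$ at zero and agree with $D_k$ where $R=+1$. At $\lambda\in\mathcal J$, give it response $-1$ if $(k,\lambda)\in B$ and $+1$ otherwise. Then

$$F_kx_{l,\lambda}=\mathbf 1-D_kD_la_\lambda\pm\frac{\chi_\lambda}{2K}.$$

For $k\ne l$ this is positive by (4). For $k=l$ it is entrywise within $1/(8K)$ of $\mathbf 1-1_{U_\lambda}\pm\chi_\lambda/(2K)$. So it is positive off $U_\lambda$. On $U_\lambda$ it is positive if $(l,\lambda)\notin B$, and at most $-1/(8K)$ if $(l,\lambda)\in B$. By Lemma 2, the signals $x_{l,\lambda}/2$ are shattered with gap $\beta/(16K)$. Lemma 1 gives the bound.

It remains to check the examples. The path has simple spectrum, and its unit eigenvectors are cosines bounded by $\sqrt2$. On a vertex-transitive graph, $n(E_\lambda)_{uu}$ is the multiplicity of $\lambda$, which is at most 2 for a cycle. The torus has eigenvalues $4-(\zeta^a+\zeta^{-a}+\zeta^b+\zeta^{-b})$ with $\zeta=e^{2\pi i/p}$. Every rational relation among the $p$th roots of unity is a multiple of $\sum_a\zeta^a=0$. Hence two equal sums of four roots have the same terms, and multiplicities are at most 8. ∎

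## A.4 Products of Relaxed Projections

Fix a finite alphabet. Each letter $j$ has a unit vector $s_j\in\mathbb R^n$ and is of one of two types:

- a *half-space letter*, with $Q_j=\{z:\langle s_j,z\rangle\ge0\}$ and $\pi_j(a)=a_+$;
- a *hyperplane letter*, with $Q_j=s_j^\perp$ and $\pi_j(a)=a$.

The *step* with letter $j$, weight $t\in[0,1]$ and offset $b\in\mathbb R$ is

$$T_{j,t,b}(z)=z+t\,\pi_j(b-\langle s_j,z\rangle)\,s_j.$$

With $b=0$ this is a relaxed projection onto $Q_j$, and it moves $z$ by $t\operatorname{dist}(z,Q_j)$. A *word* is a finite sequence of letters with weights. Offsets are zero unless stated otherwise. Constants in this section depend only on the alphabet.

Let $M_{j,\theta}\,y=y-\theta\langle s_j,y\rangle s_j$. Since $\pi_j$ is nondecreasing and 1-Lipschitz, for any $z,z'$ there is $\theta\in[0,1]$ with

$$T_{j,t,b}(z)-T_{j,t,0}(z')=M_{j,\theta}(z-z')+\theta b\,s_j.\tag{5}$$

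For a set $J$ of letters, put $Q_J=\bigcap_{j\in J}Q_j$. Hoffman's error bound (1952) provides $\kappa\ge1$ such that, for every nonempty $J$ and every $z$,

$$\operatorname{dist}(z,Q_J)\le\kappa\max_{j\in J}\operatorname{dist}(z,Q_j).\tag{6}$$

We enlarge $\kappa$ so that (6) also holds when every $Q_j$ is replaced by $s_j^\perp$.

The first lemma is a form of the known finite-length property for subspaces (Vladimirov et al., 2000; Güntürk & Thao, 2023). We include a proof.

**Lemma 4.** *There are a norm $\|\cdot\|_*$ and a constant $\Lambda$ such that $\|y\|\le\|y\|_*\le\Lambda\|y\|$ and, for all $j$, $y$ and $\theta\in[0,1]$,*

$$\|M_{j,\theta}y\|_*\le\|y\|_*-\|y-M_{j,\theta}y\|.$$

*Proof.* We claim that any finite sequence of orthogonal projections $M_{j,1}$ with letters in $J$, started at $y$, has path length at most $B_{|J|}\|y\|$ for some finite constant $B_{|J|}$. We induct on $m=|J|$, with $B_0=0$.

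The component of $y$ orthogonal to all $s_j$, $j\in J$, plays no role. So assume that $y$ is a unit vector in their span. By (6), some $|\langle s_j,y\rangle|$ is at least $1/\kappa$. Put $\rho=1/(4\kappa)$. For some $i\in[m+1]$, none of the $m$ numbers $|\langle s_j,y\rangle|$ lies in $(\rho^{i+1},\rho^i]$. The set $I=\{j\in J:|\langle s_j,y\rangle|\le\rho^{i+1}\}$ is a proper subset of $J$.

By (6), some point within $\kappa\rho^{i+1}$ of $y$ is fixed by all projections with letters in $I$. While only these letters are used, the trajectory therefore stays within $2\kappa\rho^{i+1}=\rho^i/2$ of $y$. The first letter outside $I$, if there is one, then moves it by at least $\rho^i/2$. By Pythagoras, the norm after that step is at most $\alpha=(1-\rho^{2m+2}/4)^{1/2}<1$. The length up to and including that step is at most $B_{m-1}+1$. Restarting the argument from the new point proves the claim with $B_m=(B_{m-1}+1)/(1-\alpha)$.

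Let $\|y\|_*$ be $\|y\|$ plus the supremum of the path lengths from $y$ over all finite sequences of the projections $M_{j,1}$. Each path length is a seminorm in $y$, so this is a norm, and the claim provides $\Lambda$. Prepending a projection to a sequence proves the inequality for $\theta=1$. Convexity of the norm extends it to $\theta\in[0,1]$. ∎

The second lemma is close to the boundedness theorems of Aharoni et al. (1984) and Meshulam (1996).

**Lemma 5.** *Run a word twice from the same point, once with zero offsets and once with offsets $|b_k|\le\beta$. The two endpoints are within $\Lambda\beta$ of each other, whatever the length of the word.*

*Proof.* Let the letters be $j_1,\dots,j_m$. By (5), the difference of the trajectories satisfies $\delta_0=0$ and $\delta_k=M_k\delta_{k-1}+\theta_kb_ks_{j_k}$, where $M_k=M_{j_k,\theta_k}$ is self-adjoint. For a unit vector $w_m$, define $w_{k-1}=M_kw_k$ backwards. Then

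$$\langle w_m,\delta_m\rangle=\sum_kb_k\theta_k\langle s_{j_k},w_k\rangle\le\beta\sum_k\|w_k-w_{k-1}\|\le\beta\|w_m\|_*\le\Lambda\beta,$$

where the second inequality telescopes Lemma 4. ∎

For a word with letters $j_k$ and weights $t_k$, let $z_k$ be the state after $k$ steps from $z_0$. Define the *cost* of step $k$ by

$$\Delta_k=\sup_{\|z_0\|\le1}\|z_k-z_{k-1}\|.$$

**Lemma 6 (Uniform length).** *There is a constant $\Gamma$ such that $\sum_k\Delta_k\le\Gamma$ for every word.*

*Proof.* Put $\rho_J(a)=\sup_{\|z_0\|\le1}\operatorname{dist}(z_a,Q_J)$. We prove that there are constants $A_m$ such that, for every word, every set $J$ of $m$ letters and every interval $(a,b]$ of steps,

$$\sum_{k\in(a,b],\ j_k\in J}\Delta_k\le A_m\Big(\rho_J(a)+\sum_{k\in(a,b],\ j_k\notin J}\Delta_k\Big).\tag{7}$$

The lemma is the case where $J$ is the whole alphabet, because $0\in Q_J$ gives $\rho_J(0)\le1$. We induct on $m$, with $A_0=0$. Call a step with letter in $J$ a $J$-step.

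**(I) A potential.** Let $V(z)=\inf_{z'\in Q_J}\|z-z'\|_*$. This function is $\Lambda$-Lipschitz and lies between $\operatorname{dist}(z,Q_J)$ and $\Lambda\operatorname{dist}(z,Q_J)$. A $J$-step fixes every $z'\in Q_J$. By (5), it does not increase the distance to $Q_J$. By (5) and Lemma 4, it decreases $V$ by at least the distance moved.

**(II) Rounds.** Split $(a,b]$ into consecutive rounds. A round ends as soon as every letter of $J$ has accumulated weight at least one within it. Only the last round can be incomplete. Let $V_r$ be the supremum over $\|z_0\|\le1$ of $V$ at the start of round $r$. Let $P_r$ be the total cost of the steps in that round that are not $J$-steps.

**(III) The cost of a round.** Throughout round $r$ we have $\rho_J\le V_r+P_r$. So each $J$-step has $\Delta_k\le t_k(V_r+P_r)$.

Some letter $j\in J$ has total weight at most 2 in the round: take the last letter to reach weight one, or a letter that never does. Its steps cost at most $2(V_r+P_r)$ in total. Apply (7) on this round to $J\setminus\{j\}$, using $\rho_{J\setminus\{j\}}\le\rho_J$. The remaining $J$-steps cost at most $3A_{m-1}(V_r+P_r)$. Altogether, the $J$-steps of the round cost at most

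$$(2+3A_{m-1})(V_r+P_r).\tag{8}$$

**(IV) A complete round contracts the potential.** Fix $z_0$. Let $y$ and $y'$ be the states at the start and end of a complete round $r$, and let $\ell$ be the distance travelled in its $J$-steps. Every state in the round is within $\ell+P_r$ of $y$. Each $j\in J$ has total weight at least one, so, summing over steps in the round,

$$\ell\ge\sum_{k:\,j_k=j}t_k\operatorname{dist}(z_{k-1},Q_j)\ge\operatorname{dist}(y,Q_j)-\ell-P_r.$$

By (6), $V(y)\le\Lambda\kappa(2\ell+P_r)$. By (I),

$$V(y')\le V(y)-\ell+\Lambda P_r\le\Big(1-\frac1{2\Lambda\kappa}\Big)V(y)+2\Lambda P_r.$$

The rounds do not depend on $z_0$, so we may take suprema and then sum over rounds. This gives

$$\sum_rV_r\le2\Lambda\kappa\Big(\Lambda\rho_J(a)+2\Lambda\sum_rP_r\Big).$$

Summing (8) over $r$ now proves (7). ∎

## A.5 Proof of Theorem 3

**(I) Networks as words.** Let $\mathcal D$ be the group of filters with responses in $\{\pm1\}$, so $|\mathcal D|\le2^n$. Write

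$$h_l(S)=F_lF_{l-1}A_l,\qquad F_0=I,\quad F_l\in\mathcal D,\quad A_l=|h_l|(S).$$

All these matrices commute, so $z_l=F_lx_l$ satisfies

$$z_l=F_l\,(F_lA_lz_{l-1})_+.\tag{9}$$

Conversely, every sequence of pairs $(F_l,A_l)$, with $F_l\in\mathcal D$ and $A_l$ a filter with responses in $[0,1]$, arises from an admissible network. Its last-layer signal is $F_Lz_L$.

Fix an orthonormal eigenbasis $v_1,\dots,v_n$ of $S$, with eigenvalues $\lambda_i$. Take one hyperplane letter for each $v_i$. Take one half-space letter for each $(F,u)\in\mathcal D\times[n]$, with vector $\sqrt n\,Fe_u$.

The map $A_l$ is the composition of the $n$ hyperplane steps with weights $1-|h_l(\lambda_i)|$. The map $z\mapsto F(Fz)_+$ is the composition of the $n$ steps $(F,u)$ with weight one, because their vectors are orthonormal. Thus (9) is a word over an alphabet that depends only on $S$. Define the cost of a layer as the total cost of its steps. By Lemma 6, the layer costs sum to at most $\Gamma$.

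**(II) The short network.** Let $\tau=\varepsilon/(3\Lambda)$. Split the layers into consecutive blocks, ending a block as soon as its cost exceeds $\tau$, or at layer $L$. There are at most $\Gamma/\tau+1$ blocks. The *body* of a block consists of all its layers except the last, and has cost at most $\tau$.

Keep the last pair $(F_l,A_l)$ of each block. Replace each nonempty body as follows. Let $\omega_i$ be the total weight of the letter $v_i$ in the body, and define $Av_i=(1-\min\{1,\omega_i\})v_i$. Since $\omega_i$ depends only on $\lambda_i$, the matrix $A$ is a filter. If $F^{(1)},\dots,F^{(r)}$ are the distinct matrices $F_l$ in the body, replace the body by the pairs

$$(F^{(1)},A),\ (F^{(2)},I),\ \dots,\ (F^{(r)},I).$$

Ignore steps of weight zero. The replacement then uses each letter of the body exactly once, and no other letter. The new network has depth at most $(2^n+1)(\Gamma/\tau+1)$.

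**(III) Small offsets reproduce a body exactly.** Fix an input and a body. Let $z$ be the original state at the start of the body. Let $\alpha_js_j$ be the total displacement caused by letter $j$ within the body, so that $\sum_j|\alpha_j|\le\tau$. Starting from $z$, apply the increments $\alpha_js_j$ in the order of the replacement word. This path ends at the original endpoint of the body.

Both paths stay within $\tau$ of $z$, so any point of one is within $2\tau$ of any point of the other. We show that each increment $y\mapsto y^+=y+\alpha_js_j$ is the corresponding replacement step with some offset $|b|\le3\tau$.

- *Half-space letter with $\alpha_j>0$.* Some original step with this letter moved the point, and so ended on $s_j^\perp$. Take $b=\langle s_j,y^+\rangle$. Then $|b|\le2\tau$.
- *Half-space letter with $\alpha_j=0$.* Some original state lies in $Q_j$, so $\langle s_j,y\rangle\ge-2\tau$. Take $b=-2\tau$.
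- *Hyperplane letter of total weight $\omega>0$.* Here $\alpha_j=-\omega\bar a$, where $\bar a$ is a weighted average of $\langle s_j,\cdot\rangle$ over original states in the body.
  - If $\omega\le1$, the replacement weight is $\omega$. Take $b=\langle s_j,y\rangle-\bar a$. Then $|b|\le2\tau$.
  - If $\omega>1$, the replacement weight is one, and $|\bar a|\le|\alpha_j|\le\tau$. Take $b=\langle s_j,y^+\rangle$. Then $|b|\le3\tau$.

Use zero offsets in the layers that were kept. By induction over blocks, the new word with these offsets ends exactly at the original final state.

**(IV) Conclusion.** The offsets depend on the input, but the new network does not. By Lemma 5, setting all offsets to zero changes the final state by at most $3\Lambda\tau=\varepsilon$. Both networks end with the same isometry $F_L$, which proves (a).

By (a) and Lemma 3, on every sample $\mathcal F^1_\infty$ has an empirical $L^2$ cover of radius $2\varepsilon$ and log-cardinality at most $C_S\,n\,\varepsilon^{-1}\ln(5/\varepsilon^2)$. The square root of this expression is integrable at zero. Dudley's integral proves (b), after enlarging $C_S$. ∎

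## A.6 Proof of Theorem 4

**(I) A sphere of responses.** The numbers $\nu(\lambda)=(E_\lambda)_{uu}$ form a probability measure with $q+3$ atoms, one of which is zero. For any response $g$, we have $(g(S)e_u)(u)=\int g\,d\nu$.

Consider the functions on the atoms with $g(0)=0$ and $\int g\,d\nu=0$, extended by zero to the other eigenvalues. They form a subspace of $L^2(\nu)$ of dimension $q+1$. Let $m=L-1$. By a volume argument, its unit sphere contains points $g_1,\dots,g_m$ at pairwise distance at least $\delta=c_qm^{-1/q}$, where $0<c_q\le1$. Put $g_0=0$. Then

$$\int g_ig_j\,d\nu\le1-\delta^2/2\qquad\text{for all distinct }i,j\in\{0,\dots,m\}.\tag{10}$$

On the atoms, $|g_i(\lambda)|\le\nu(\lambda)^{-1/2}$. So the terms $O(\eta)$ below are entrywise at most a multiple of $\eta$ that depends only on $S$ and $u$.

**(II) Signals and filters.** For a small $\eta>0$, define

$$x_i=\big(1+\eta^2(1-\delta^2/2)\big)\mathbf 1-(I+\eta g_i(S))e_u,\qquad i\in[m].$$

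Thus $x_i=\mathbf 1-e_u+O(\eta)$. For $0\le j\le m$, let $\Phi_j$ be the filter from one channel to two with response $(a_j,b_j)^\top$, where

$$a_j=\tfrac12(1+\eta g_j),\qquad b_j(0)=\tfrac{\sqrt3}2,\qquad b_j(\lambda)=-\sqrt{1-a_j(\lambda)^2}\quad(\lambda\ne0).$$

These responses are unit vectors, and they all agree at zero. The two channels of $\Phi_jx_i$ are

$$\tfrac12(\mathbf 1-e_u)+O(\eta)\qquad\text{and}\qquad\tfrac{\sqrt3}2\big((1-2/n)\mathbf 1+e_u\big)+O(\eta).$$

Note that $n\ge q+3\ge4$. Fix $\eta$, independently of $L$, so small that $\|x_i\|\le2$ and every entry of $\Phi_jx_i$ is positive, except possibly the entry at node $u$ in the first channel. Since $g_i$ and $g_j$ have $\nu$-mean zero, that entry equals

$$\frac{\eta^2}2\Big(1-\frac{\delta^2}2-\int g_ig_j\,d\nu\Big).$$

By (10) it is nonnegative for $j\ne i$. For $j=i$ it equals $-\eta^2\delta^2/4$.

**(III) Lower bounds.** Given $B\subseteq[m]$, take $F_j=\Phi_j$ for $j\in B$ and $F_j=\Phi_0$ otherwise. By Lemma 2, $\mathcal F^2_L$ shatters the $m$ signals $x_i/2$ with gap $\eta^2\delta^2/(8n)\ge c_SL^{-2/q}$. Lemma 1 gives the first inequality of the theorem. Taking $L=N+1$ gives the lower bound in (2).

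**(IV) Upper bound.** For $\varepsilon\le1$, the unit ball has an $\varepsilon$-net of $M\le(3/\varepsilon)^n$ points. Moving each input to its nearest net point changes each output by at most $\varepsilon$. The class of all $[0,1]$-valued functions on $M$ points has Rademacher complexity at most $\sqrt{M/N}$. Hence

$$\mathfrak R_N\le\varepsilon+\sqrt{(3/\varepsilon)^n/N}.$$

Taking $\varepsilon=3N^{-1/(n+2)}$ gives $4N^{-1/(n+2)}$. If this value of $\varepsilon$ exceeds one, the bound holds because $\mathfrak R_N\le1$. ∎
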